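\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\FJIT}{F_m||\sum_{J_j\in E}w_j}
\newcommand{\Sel}{\textsc{Selection}}

\title{On the Approximability of the Just-In-Time Flow-Shop Scheduling Problem:\\ A PTAS for Any Fixed Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the just-in-time (JIT) flow-shop problem all jobs are available at time zero, and one seeks a maximum-weight set of jobs that can be completed exactly at their due dates. The two-machine problem has had a fully polynomial-time approximation scheme since 2012. On three or more machines the problem is strongly NP-hard, and to our knowledge no approximation scheme was known. We give a polynomial-time approximation scheme (PTAS) for every fixed number of machines, with arbitrary due dates, weights and processing times. No due date is relaxed. The same algorithm is a PTAS for the classical objective of maximizing the weight of non-tardy jobs in flow shops, open shops and job shops without release dates, when the numbers of machines and of operations per job are fixed. Both results follow from an approximate version of the earliest due date rule for shops. We also prove three limitations. The JIT flow-shop problem has no efficient PTAS on three or more machines unless FPT${}={}$W[1]. It is as hard to approximate as \textsc{Independent Set} when the number of machines is part of the input. Finally, the JIT job-shop problem is APX-hard with two machines and at most five operations per job.
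\end{abstract}

\section{Introduction}

A manufacturer who works just in time is paid for an order only if it leaves the production line on the agreed date. When the line cannot serve all orders in this way, the manufacturer has to decide which ones to accept, and how to route them through the machines. On a single machine, and on identical parallel machines, this is an interval scheduling problem that can be solved in polynomial time (see Arkin and Silverberg~\cite{AS87}).

In a flow shop the difficulty changes sharply between two and three machines. With two machines, the accepted jobs may be sequenced by the earliest due date (EDD) rule, so only their selection is hard. The known approximation schemes rely on this fact. With three machines the EDD rule fails and the problem becomes strongly NP-hard~\cite{CY07}. Hermelin, Shabtay and Talmon~\cite{HST} asked whether tractability returns when there are few different due dates. They showed that the three-machine problem is W[1]-hard even when this parameter is combined with the number of different weights.

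In this paper we leave the instance unrestricted and give up an $\eps$ fraction of the profit. We show that this makes the problem solvable in polynomial time on any fixed number of machines. The rest of the introduction recalls the notions of approximation that we use, defines the problems, reviews earlier work, and describes our results.

\subsection{Basic Concepts in Approximation}

Let $\pi$ be a maximization problem, and let $|I|$ be the binary encoding length of an instance $I$. For $\rho\le 1$, a \emph{$\rho$-approximation} is a feasible solution whose value is at least $\rho$ times the optimum.

\begin{definition}
A \emph{polynomial-time approximation scheme (PTAS)} for $\pi$ computes, given $I$ and $\eps\in(0,1)$, a $(1-\eps)$-approximation in $|I|^{f(\eps)}$ time, for some computable function $f$. The scheme is \emph{efficient (an EPTAS)} if it takes $f(\eps)|I|^{O(1)}$ time, and \emph{fully polynomial (an FPTAS)} if it takes $(|I|/\eps)^{O(1)}$ time.
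\end{definition}

A problem that is APX-hard has no PTAS unless P${}={}$NP.

\subsection{Problem Definition}\label{sec:def}

An instance of the JIT flow-shop problem, denoted $\FJIT$, has $n$ jobs $J_1,\ldots,J_n$ and $m$ machines $M_1,\ldots,M_m$. Job $J_j$ has a due date $d_j$, a weight $w_j$, and a processing time $p_j^{(i)}$ on each machine $M_i$. All these numbers are positive integers. We choose a set $E$ of accepted jobs, and the other jobs are not processed. An accepted job is available from time zero, visits $M_1,\ldots,M_m$ in this order, and must leave $M_m$ exactly at time $d_j$. Operations cannot be preempted, and a machine performs one operation at a time. Jobs may wait between machines, and different machines may use different job sequences. The goal is to maximize $\sum_{J_j\in E}w_j$.

Our algorithm solves the following more general problem.

\begin{definition}[$\Sel(m,\mu)$]
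There are $m$ machines, an integer $g\in\{1,\ldots,m\}$, and $n$ jobs. Job $J_j$ has a weight $w_j$, a \emph{deadline} $D_j$, a due date $d_j\ge D_j$, and a list of \emph{routes}. A route is a nonempty sequence of at most $\mu$ operations, each specified by a machine and a processing time. All numbers are positive integers. A feasible solution consists of a set $E$ of jobs, one route for each of them, and a non-preemptive schedule of these routes from time zero on, such that
\begin{itemize}
\item[(i)] every $J_j\in E$ performs its operations in the order of its route, one at a time, and finishes by time $D_j$; and
\item[(ii)] no point belongs to more than $g$ of the intervals $(D_j,d_j]$ with $J_j\in E$.
\end{itemize}
The goal is to maximize $\sum_{J_j\in E}w_j$.
\end{definition}

In $\FJIT$, an accepted job occupies the last machine during $(d_j-p_j^{(m)},d_j]$. For $m\geq 2$ this problem is therefore the special case with $g=1$, $D_j=d_j-p_j^{(m)}$, and the single route $M_1,\ldots,M_{m-1}$. Jobs with $D_j\le 0$ are deleted beforehand.

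If $d_j=D_j$ for all jobs, then condition (ii) is void. We then obtain the classical \emph{weighted throughput} objective, which is the total weight of the jobs completed no later than their due dates.

\subsection{Related Work}

Choi and Yoon~\cite{CY07} introduced $\FJIT$. They proved that it is NP-hard on two machines, and strongly NP-hard on three machines even with equal weights. For two machines, Shabtay and Bensoussan~\cite{SB12} designed an FPTAS, and Elalouf, Levner and Tang~\cite{ELT13} gave a faster one. Heeger et al.~\cite{HHISS} obtained an FPTAS for two stages when the second stage has a fixed number of identical machines. For more than two stages, Shabtay~\cite{S12} treated special processing times and the no-wait case, and Hermelin et al.~\cite{HST} gave an exact algorithm that is polynomial when the numbers of machines and of different due dates are both fixed. The JIT job-shop and open-shop problems are strongly NP-hard on two machines~\cite{SB12}.

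We know of no published approximation guarantee for general instances with $m\ge3$. The best ratio that we can extract from earlier work is $(1-\eps)/(6m-11)$. To obtain it, merge the first $m-1$ operations of each job, run the two-machine FPTAS, and bound the loss by the theorem of Kalyanasundaram and Pruhs~\cite{KP01} that a migratory schedule on $k$ identical machines can be made non-migratory on $6k-5$ machines.

Weighted throughput on one machine is solved by the dynamic program of Lawler and Moore~\cite{LM69}, which scans the jobs in EDD order, and it has an FPTAS (Sahni~\cite{Sahni76}). In a two-machine flow shop it is strongly NP-hard to decide whether all jobs can meet their due dates~\cite{LRB77}. The closest approximation results concern two-machine flow shops with a \emph{common} due date. Dawande et al.~\cite{DGR06} achieved the ratio $1/3-\eps$. Tong, Xu and Zhang~\cite{TXZ22} gave a PTAS, which is based on Johnson's rule and also handles a fixed number of parallel two-machine shops. Throughput with release dates is a different problem, and is difficult already on one machine; see Armbruster et al.~\cite{AGTW26}.

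For the makespan objective, approximation schemes are known for flow shops (Hall~\cite{Hall98}), open shops (Sevastianov and Woeginger~\cite{SW98}) and job shops (Jansen, Solis-Oba and Sviridenko~\cite{JSS03}), when the numbers of machines and of operations per job are fixed. These schemes simplify a schedule by making it slightly longer. We cannot do so, since an arbitrarily small delay may forfeit the weight of every job.

\subsection{Research Objective}

Our objective is to determine for which numbers of machines $\FJIT$ has an approximation scheme, and of which kind. The answer is given in Table~\ref{tab:results}.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.42\textwidth}|p{0.49\textwidth}}
Problem & Approximability\\ \hline
JIT flow shop, $m=2$ & FPTAS (known~\cite{SB12})\\
JIT flow shop, fixed $m\ge3$ & PTAS (Theorem~\ref{thm:jit}); no EPTAS unless FPT${}={}$W[1] (Theorem~\ref{thm:eptas})\\
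JIT flow shop, $m$ in the input & ratio $1/n^{1-\delta}$ is NP-hard (Theorem~\ref{thm:unbounded})\\
JIT job shop, $m=2$, $\mu=5$ & APX-hard (Theorem~\ref{thm:jobshop})\\
Weighted throughput in flow, open and job shops, fixed $m$ and $\mu$ & PTAS (Corollary~\ref{cor:shops})
\end{tabular}
\caption{Results for shops without release dates. Here $m$ is the number of machines, $\mu$ bounds the number of operations per job, and $\delta\in(0,1)$ is any constant.}
\label{tab:results}
\end{table}

The main step is a substitute for the EDD rule. On one machine, that rule says that for each $j$ the accepted jobs among the $j$ most urgent ones occupy a single time interval. We prove that in a shop a \emph{constant number} of intervals per machine suffices, once an $\eps$ fraction of the weight is discarded. Moreover, the endpoints of the intervals come from a set of polynomial size. Section~\ref{sec:prop} defines such schedules and gives tools for building them, and Section~\ref{sec:structure} proves that they exist. In Section~\ref{sec:ptas} a dynamic program turns this into a PTAS. Section~\ref{sec:hard} contains the lower bounds.

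The idea of the structural proof is as follows. We cut the time axis into segments that serve disjoint ranges of deadlines. In each segment we identify a constant number of obstructing operations. If they are light, we discard them. The segment then falls into pieces that either begin with idle time or involve fewer machines. If they are heavy, we keep all of them, and can afford a weaker guarantee on the remaining operations. This turns any guarantee into a slightly better one, and we iterate from the trivial guarantee.

Several ingredients are borrowed. Discarding the lightest of $K$ disjoint sets is the shifting technique of Hochbaum and Maass~\cite{HM85} and Baker~\cite{Baker94}. Geometric time scales are standard in scheduling schemes (see Afrati et al.~\cite{Afrati99}), and pipelining balanced batches is the idea behind fluid schedules for job shops (see Bertsimas and Gamarnik~\cite{BG99}). The choice between discarding and protecting a few items also appears in the work of G\'alvez et al.~\cite{GGHIKW17} on geometric knapsack.

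\section{General Properties}\label{sec:prop}

Throughout Sections~\ref{sec:prop} and~\ref{sec:structure} we fix an instance of $\Sel(m,\mu)$ and a feasible solution, whose schedule we call the \emph{reference schedule}. The jobs are numbered so that $D_1\le\cdots\le D_n$. We also fix an integer $K\ge2$, to be chosen in Section~\ref{sec:iterate}, and set $G=\mu K$.

In these two sections, an \emph{operation} means an operation of the reference schedule. Operation $o$ has processing time $p_o$ and occupies the interval $(S_o,C_o]$ in that schedule. It inherits the weight and the deadline of its job, and its \emph{rank} is its position in the route. We write $w(O)$ for the total weight of a set $O$ of operations. The \emph{load} of $O$ on a machine is the total processing time of its operations on that machine.

The following three terms always refer to the reference schedule. Operation $o$ \emph{lies in} an interval if the interval contains $(S_o,C_o]$, and it \emph{meets} the interval if the two intersect. It \emph{crosses} a time $\tau$ if $S_o<\tau<C_o$. At most $m$ operations cross any given time.

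Let $N$ be the total number of operations in all routes of the input. Let $\Lambda$ consist of all processing times in the input, together with all numbers
\[
 z\cdot 2^k,\qquad z\in\{0,1,\ldots,N\},\quad k\in\{0,1,\ldots,\lfloor\log_2D_n\rfloor\}.
\]
Let $\Lambda_c$ be the set of sums of $c$ elements of $\Lambda$, with repetitions allowed. Then $|\Lambda|=O(|I|^2)$, and $\Lambda_c\subseteq\Lambda_{c+1}$ because $0\in\Lambda$.

A \emph{valid schedule} of a set $O$ of operations is a non-preemptive schedule in which operations on the same machine do not overlap, the operations of a job run one after another in the order of their ranks, and every operation ends by its deadline. The set $O$ may contain only some of the operations of a job.

\begin{definition}\label{def:simple}
Let $0\le a\le b$ be real numbers and let $c$ be a positive integer. A set $O$ of operations is \emph{$c$-simple in $(a,b]$} if there are a valid schedule of $O$ and, for each machine $M_i$, sets
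\[
\emptyset=U_i^0\subseteq U_i^1\subseteq\cdots\subseteq U_i^n\subseteq(a,b],
\]
called \emph{reservations}, such that
\begin{itemize}
\item[(i)] each $U_i^j$ is a union of at most $c$ intervals $(x,y]$ with $x,y\in a+\Lambda_c$; and
\item[(ii)] each operation in $O$ that belongs to $J_j$ and uses $M_i$ is scheduled within $U_i^j\setminus U_i^{j-1}$.
\end{itemize}
\end{definition}

A subset of a $c$-simple set is $c$-simple. We may assume that the reservations are empty on machines that $O$ does not use. The first lemma builds simple sets from batches that have some spare room.

\begin{lemma}\label{lem:batch}
Let $X_1,\ldots,X_q$ be disjoint sets of operations, let $a\ge0$ and $\ell>0$, and let $v\ge2$ be an integer. Suppose that
\begin{itemize}
\item[(i)] if $o\in X_r$ precedes $o'\in X_{r'}$ in the route of a job, then $r<r'$;
\item[(ii)] each $X_r$ has load at most $(1-1/v)\ell$ on each machine; and
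\item[(iii)] each operation in $X_r$ has deadline at least $a+r\ell$.
\end{itemize}
Then $X_1\cup\cdots\cup X_q$ is $2qv$-simple in $(a,a+q\ell]$.
\end{lemma}

\begin{proof}
We may assume that the union is nonempty, so that $\ell\le D_n$ by (iii). Let $\rho$ be the smallest number in $\{1,2,4,\ldots\}$ that exceeds $\ell/(2vN)$. Give each operation a slot whose length is its processing time rounded up to a multiple of $\rho$. If $\rho=1$, nothing is rounded. Otherwise $\rho\le\ell/(vN)$, and rounding adds at most $\ell/v$ in total. In both cases $\rho\le D_n$, and the slots of $X_r$ have total length at most $\ell$ on each machine.

Starting at time $a$, process $X_1,\ldots,X_q$ in turn. A set begins on all machines as soon as all slots of the earlier sets have ended. On each machine, its slots are placed back to back in order of job index. The set $X_r$ ends by $a+r\ell$, so the schedule is valid by (i) and (iii).

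Let $U_i^j$ be the union of the slots of $J_1,\ldots,J_j$ on $M_i$. It has at most one interval for each $X_r$. Every endpoint equals $a+z\rho$ for an integer $z\le q\ell/\rho<2qvN$, and so belongs to $a+\Lambda_{2qv}$.
\end{proof}

The second lemma deals with an interval that begins with idle time.

\begin{lemma}\label{lem:idle}
Let $q\ge2$ be an integer, let $0\le a<b$, and let $O$ be a set of operations lying in $(a+(b-a)/q,\,b]$. There are sets $P,Q\subseteq O$ with
\[
|P|\le 6qm^2\mu^3G^4\qquad\text{and}\qquad w(Q)\le w(O)/K
\]
such that $O\setminus(P\cup Q)$ is $4qG^2$-simple in $(a,b]$.
\end{lemma}

\begin{proof}
Put $u=(b-a)/q$ and $\gamma=1/(5m\mu^3G^4)$. For $t=1,\ldots,q-1$, call $(a+tu,a+(t+1)u]$ the $t$th \emph{cell}. Let $P$ consist of the operations of $O$ that cross an endpoint of a cell or are longer than $\gamma u$. Then $|P|\le mq+mq/\gamma\le 6qm^2\mu^3G^4$. Every operation of $O\setminus P$ lies in one cell.

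Consider the operations of $O\setminus P$ in a fixed cell. Let $L_{ir}$ be the load on $M_i$ of those of rank $r$, so that $\sum_rL_{ir}\le u$. Color the jobs independently and uniformly at random with $G$ colors, and give each operation the color of its job. A job has at most one operation of rank $r$. Hence the part of $L_{ir}$ that receives a given color has mean $L_{ir}/G$ and variance at most $\gamma u^2/G$. By Chebyshev's inequality, it exceeds
\begin{equation}\label{eq:color}
\frac{L_{ir}}{G}+\frac{u}{2\mu G^2}
\end{equation}
with probability at most $4\gamma\mu^2G^3$. There are $m\mu G$ choices of a machine, a rank and a color, and $4\gamma m\mu^3G^4<1$. So some coloring satisfies all the bounds~\eqref{eq:color}.

Add to $Q$ the operations of the cell in the $\mu$ lightest color classes. They carry at most a $\mu/G=1/K$ fraction of the weight in the cell. Rename the other colors $1,\ldots,G-\mu$, and assign an operation of color $f$ and rank $r$ to batch $f+r-1\in\{1,\ldots,G-1\}$. Successive operations of a job then go to batches with increasing indices. A batch contains at most one color of each rank. With $\ell=u/(G-1)$, its load on each machine is therefore at most
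\[
\frac uG+\frac{u}{2G^2}\le\Bigl(1-\frac1{2G}\Bigr)\ell .
\]

Now list the batches of all cells, cell by cell. The batches of the $t$th cell are among the first $t(G-1)$ in the list, and their operations have deadlines greater than $a+tu=a+t(G-1)\ell$. The claim follows from Lemma~\ref{lem:batch}, applied to these $(q-1)(G-1)$ batches with $v=2G$.
\end{proof}

The third lemma joins simple sets in consecutive intervals. Some operations may span several of the intervals, and the cut points may be arbitrary real numbers.

\begin{lemma}\label{lem:glue}
Let $a=\tau_0<\tau_1<\cdots<\tau_q=b$. Let $P$ be a set of operations whose start and completion times are among the $\tau_r$. For $r=1,\ldots,q$, let $O_r$ be a set of operations outside $P$ that lies in $(\tau_{r-1},\tau_r]$ and is $c$-simple in that interval. Then $P\cup O_1\cup\cdots\cup O_q$ is $qc$-simple in $(a,b]$.
\end{lemma}

\begin{proof}
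Let $\tau_{r-1}+\ell_r$ be the latest point reserved for $O_r$ on any machine, with $\ell_r=0$ if nothing is reserved. Then $\ell_r\in\Lambda_c$ and $\ell_r\le\tau_r-\tau_{r-1}$. Define $\tau'_0=a$ and
\[
\tau'_r=\max\Bigl(\{\tau'_{r-1}+\ell_r\}\cup\{\tau'_s+p_o:\ o\in P,\ S_o=\tau_s,\ C_o=\tau_r\}\Bigr).
\]
By induction, $\tau'_{r-1}\le\tau'_r\le\tau_r$ and $\tau'_r\in a+\Lambda_{rc}$.

Move the schedule and the reservations of $O_r$ earlier by $\tau_{r-1}-\tau'_{r-1}$. They now fit in $(\tau'_{r-1},\tau'_r]$. If $o\in P$ belongs to $J_j$ and occupied $(\tau_s,\tau_r]$ on $M_i$, start it at $\tau'_s$ and include $(\tau'_s,\tau'_r]$ in $U_i^j,\ldots,U_i^n$. None of $O_{s+1},\ldots,O_r$ uses $M_i$ in this case. Thus the reservations that come from different sets $O_r$ and different operations of $P$ are disjoint, and their unions satisfy Definition~\ref{def:simple}(ii). Each union has at most $qc$ intervals, with endpoints in $a+\Lambda_{qc}$.

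Nothing was moved later, so the deadlines are met. Suppose that $o$ precedes $o'$ in a route and that they are not in the same set $O_r$. Then $C_o\le\tau_r\le S_{o'}$ for some $r$. In the new schedule $o$ ends by $\tau'_r$, and $o'$ starts no earlier than $\tau'_r$. Hence the schedule is valid.
\end{proof}

Our induction is on the following statement.

\begin{definition}
Property $\Pi(k,\lambda,c)$ holds if, for all real $0\le a<b$ and every set $O$ of operations that lies in $(a,b]$ and uses at most $k$ machines, one can discard operations of total weight at most $\lambda w(O)$ so that the remaining set is $c$-simple in $(a,b]$.
\end{definition}

Note that $\Pi(0,0,1)$ holds, and that $\Pi(k,\lambda,c)$ holds whenever $\lambda\ge1$. The last lemma of this section shows that a bounded number of operations can be exempted from the loss.

\begin{lemma}\label{lem:protect}
Assume $\Pi(k,\lambda,c)$. Let $O$ lie in $(a,b]$ and use at most $k$ machines, and let $P\subseteq O$ with $|P|\le s$. One can discard operations of total weight at most
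\[
\lambda\,w(O\setminus P)+w(O)/K
\]
so that the remaining set is $\bigl(2s(2m+1)^K+1\bigr)c$-simple in $(a,b]$.
\end{lemma}

\begin{proof}
Let $P_0=P$. Obtain $P_{t+1}$ from $P_t$ by adding all operations of $O$ that cross the start or the completion time of an operation in $P_t$. Then $|P_t|\le s(2m+1)^t$. The differences $P_{t+1}\setminus P_t$ are disjoint, so one with $t<K$ has weight at most $w(O)/K$. Discard it.

Cut $(a,b]$ at the start and completion times of the operations in $P_t$. This gives at most $2s(2m+1)^K+1$ intervals, and each operation of $O\setminus P_{t+1}$ lies in one of them. Apply $\Pi(k,\lambda,c)$ to these operations in each interval, at a total loss of at most $\lambda w(O\setminus P)$. Then apply Lemma~\ref{lem:glue} with $P_t$ in the role of $P$.
\end{proof}

\section{The Structure of Near-Optimal Schedules}\label{sec:structure}

In this section we show that the loss $\lambda$ can be made arbitrarily small with a value of $c$ that does not depend on the instance.

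\subsection{Reducing the Loss}

Let $B$ be the smallest power of two with $B\ge2\mu+2$, and define
\begin{align*}
q&=8BK,\\
s&=3Km+2Bm+6(K+1)qm^2\mu^3G^4,\\
\Gamma_0&=\max\bigl\{4qG^2(2K+1),\ 2s(2m+1)^K+1\bigr\},\\
\Gamma&=\Gamma_0+4\mu+B.
\end{align*}
Thus $\Gamma\le(2m+1)^K(m\mu K)^{O(1)}$.

\begin{lemma}\label{lem:main}
Let $1\le k\le m$, $\lambda\ge0$ and $\Delta>0$. If $\Pi(k-1,\lambda,c)$ and $\Pi(k,\lambda+\Delta,c)$ hold, then so does
\[
\Pi\Bigl(k,\ \lambda+\frac{\Delta}{1+\Delta}+\frac3K,\ \Gamma c\Bigr).
\]
\end{lemma}

\begin{proof}
Let $O$ lie in $(a,b]$ and use at most $k$ machines. We measure all times, including $b$ and the deadlines, from $a$. The set $\Lambda$ is not changed. Thus $O$ lies in $(0,b]$, and the reservations must have their endpoints in $\Lambda_{\Gamma c}$.

\medskip\noindent\emph{Step 1: Clearing barriers.}
Set $x_0=1$. Given $x_i$, let $x_{i+1}$ be the smallest power of two that is at least $4Bx_i$ and at least the completion time of every operation of $O$ that starts before $Bx_i$. Call $(x_i,Bx_i]$ the $i$th \emph{barrier}. This sequence has two properties.
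\begin{itemize}
\item[(B1)] No operation of $O$ meets two barriers.
\item[(B2)] If $x_{i+1}>4Bx_i$, then some operation of $O$ starts before $Bx_i$ and ends after $x_{i+1}/2$.
\end{itemize}
For (B1), an operation that meets the $i$th barrier starts before $Bx_i$, and so ends by $x_{i+1}$. For (B2), both $x_{i+1}$ and $4Bx_i$ are powers of two, so $x_{i+1}/2\ge4Bx_i$. The claim then follows from the minimality of $x_{i+1}$.

By (B1), there is $i_1\in\{1,\ldots,K\}$ such that the operations meeting the barriers with indices $i_t=i_1+(t-1)K$, $t\ge1$, weigh at most $w(O)/K$. Discard these operations. Write $y_t=x_{i_t}$ for $t\ge1$, and put $i_0=0$ and $y_0=0$. No remaining operation meets $(y_t,By_t]$ for any $t\geq 1$.

\medskip\noindent\emph{Step 2: Separating the deadlines.}
The \emph{class} of a job $J_j$ is the largest $t\ge1$ with $(B-1)y_t\le\min\{D_j,b\}$, or $0$ if there is no such $t$. The class is a nondecreasing function of $j$.

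Consider a remaining operation of a job of class $t$. It ends by time $\min\{D_j,b\}<(B-1)y_{t+1}$ and avoids the cleared barriers. Hence it lies either in $(0,y_t]$ or in $(By_t,y_{t+1}]$. Let $A_t$ and $O_t$ be the sets of class-$t$ operations of the first and of the second kind, respectively. Note that $A_0=\emptyset$.

We postpone $A_t$ into the cleared barrier that starts at $y_t$. Its load is at most $y_t$ on each machine, and its deadlines are at least $(B-1)y_t\ge(2\mu+1)y_t$. Apply Lemma~\ref{lem:batch} from time $y_t$, with one batch for each rank, $\ell=2y_t$ and $v=2$. This shows that
\begin{equation}\label{eq:At}
A_t\text{ is $4\mu$-simple in }(y_t,(B-1)y_t].
\end{equation}

The set $O_t$ lies in the \emph{segment} $\sigma_t=((B-1)y_t,y_{t+1}]\cap(0,b]$. In Steps 3 and 4 we prove that, after discarding weight at most
\begin{equation}\label{eq:segloss}
\Bigl(\lambda+\frac{\Delta}{1+\Delta}+\frac2K\Bigr)w(O_t),
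\end{equation}
the rest of $O_t$ is $\Gamma_0c$-simple in $\sigma_t$. We may assume that $O_t\neq\emptyset$.

\medskip\noindent\emph{Step 3: A first solution for a segment.}
For each $i$ with $i_t\le i<i_{t+1}$, divide $(x_{i+1}/4,x_{i+1}/2]$ into $K$ equal intervals. Let $(h_i,h_i']$ be one of them for which the operations of $O_t$ lying in it have the least weight, and discard those operations. Over all $i$, they weigh at most $w(O_t)/K$.

Put $z_i=\min\{h_i,2Bx_i\}$. Since $x_{i+1}\ge4Bx_i$, we have
\[
Bx_i\le z_i\le h_i<h_i'\le x_{i+1}/2 .
\]
We now collect a set $P\subseteq O_t$ of further operations to discard. Initially, $P$ consists of the at most $3Km$ operations of $O_t$ that cross some $z_i$, $h_i$ or $h'_i$. No remaining operation meets any $(h_i,h_i']$.

Cut $((B-1)y_t,y_{t+1}]$ at the points $z_i$ and $h_i$. Intersect the resulting intervals with $(0,b]$ and drop the empty ones. This divides $\sigma_t$ into at most $2K+1$ \emph{pieces}, and every remaining operation of $O_t$ lies in one of them. We distinguish three kinds of pieces, described by their endpoints before the intersection with $(0,b]$.

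\begin{itemize}
\item[(a)] \emph{A piece $(z_i,h_i]$.} Since it is nonempty, $h_i>2Bx_i$, and so $x_{i+1}>4Bx_i$. The operation given by (B2) starts before the piece and occupies one of the machines of $O$ throughout it. The operations lying in the piece therefore use at most $k-1$ machines. We apply $\Pi(k-1,\lambda,c)$ to them.

\item[(b)] \emph{A piece that starts at some $h_i$, or the first piece when $t\ge1$.} A piece that starts at $h_i$ ends by $2Bx_{i+1}$, and it begins with an empty stretch of length $x_{i+1}/(4K)$. The first piece ends by $2By_t$, and it begins with the empty stretch $((B-1)y_t,By_t]$. In both cases no remaining operation meets the first $1/q$ fraction of the piece. This stays true when the piece is truncated at $b$. We apply Lemma~\ref{lem:idle}, discard both sets that it provides, and add the one of bounded cardinality to $P$.

\item[(c)] \emph{The first piece when $t=0$.} It is contained in $(0,2B]$. Processing times are at least $1$, so at most $2Bm$ operations lie in it. We add all of them to $P$.
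\end{itemize}

There are at most $K+1$ pieces of kind (b), so $|P|\le s$. Join the pieces by Lemma~\ref{lem:glue}, with no spanning operations. What remains of $O_t$ is $(2K+1)\max\{c,4qG^2\}$-simple, and hence $\Gamma_0c$-simple, in $\sigma_t$. The discarded weight is at most
\begin{equation}\label{eq:first}
w(P)+\Bigl(\lambda+\frac2K\Bigr)w(O_t).
\end{equation}

\medskip\noindent\emph{Step 4: A second solution for the segment.}
Start again from the whole set $O_t$, and let $P$ be the set found in Step 3. Apply Lemma~\ref{lem:protect}, using $\Pi(k,\lambda+\Delta,c)$. This also leaves a set that is $\Gamma_0c$-simple in $\sigma_t$. The discarded weight is at most
\begin{equation}\label{eq:second}
\Delta\bigl(w(O_t)-w(P)\bigr)+\Bigl(\lambda+\frac1K\Bigr)w(O_t).
\end{equation}
If $w(P)\le\frac{\Delta}{1+\Delta}w(O_t)$, then \eqref{eq:first} is at most \eqref{eq:segloss}. Otherwise \eqref{eq:second} is at most \eqref{eq:segloss}. We use the better of the two solutions.

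\medskip\noindent\emph{Step 5: Joining the classes.}
Take all the schedules constructed for the sets $A_t$ and for what remains of the sets $O_t$. They occupy disjoint time intervals within $(0,b]$, and the jobs of class $t$ run within $(y_t,y_{t+1}]$. The operations of a job in $A_t$ precede those in $O_t$, both in its route and in the new schedule. The combined schedule is therefore valid.

For a job $J_j$ of class $t$, let $U_i^j$ be the union of three sets: the interval $(0,y_t]$, the $j$th reservation on $M_i$ given by~\eqref{eq:At}, and the $j$th reservation on $M_i$ in $\sigma_t$. Then $(0,y_t]\subseteq U_i^j\subseteq(0,y_{t+1}]\cap(0,b]$. If $J_{j-1}$ has the same class as $J_j$, then $U_i^{j-1}\subseteq U_i^j$ and Definition~\ref{def:simple}(ii) are inherited from the two families of reservations. If $J_{j-1}$ has a smaller class, or if $j=1$, they hold because $U_i^{j-1}\subseteq(0,y_t]$.

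Each $U_i^j$ has at most $1+4\mu+\Gamma_0c\le\Gamma c$ intervals. If a class $t\ge1$ contains a job, then $y_t$ is a power of two that does not exceed the deadline of that job. Hence $y_t\in\Lambda$ and $(B-1)y_t\in\Lambda_{B-1}$. All endpoints thus belong to $\Lambda_{1+4\mu}$ or to $\Lambda_{B-1+\Gamma_0c}$, and so to $\Lambda_{\Gamma c}$.

Finally, we lost at most $w(O)/K$ in Step 1, and at most~\eqref{eq:segloss} in each of the disjoint sets $O_t$. This gives the stated bound.
\end{proof}

\subsection{An Approximate EDD Rule}\label{sec:iterate}

\begin{theorem}\label{thm:structure}
For all $m$, $\mu$ and $\eps\in(0,1)$ one can compute an integer $c=2^{O(m^4\mu^3\eps^{-3}\log(2m))}$ with the following property. For every instance of $\Sel(m,\mu)$ and every feasible solution with job set $E$, there is a set $E'\subseteq E$ with
\[
\sum_{J_j\in E'}w_j\ge(1-\eps)\sum_{J_j\in E}w_j
\]
such that the set of all operations of the jobs in $E'$ is $c$-simple in $(0,D_n]$.
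\end{theorem}

\begin{proof}
Let $R=\lceil2m\mu/\eps\rceil$ and $K=3R^2$. We first show that $\Pi(k-1,\lambda,c')$ implies
\begin{equation}\label{eq:iter}
\Pi\bigl(k,\ \lambda+2/r,\ \Gamma^{r-2}c'\bigr)\qquad\text{for }r=2,\ldots,R.
\end{equation}
For $r=2$ this is trivial, since we may discard everything. To pass from $r<R$ to $r+1$, apply Lemma~\ref{lem:main} with $\Delta=2/r$, and note that
\[
\frac{\Delta}{1+\Delta}+\frac3K=\frac2{r+2}+\frac1{R^2}\le\frac2{r+1},
\]
because $(r+1)(r+2)\le2R^2$.

Start from $\Pi(0,0,1)$ and use~\eqref{eq:iter} with $r=R$ for $k=1,\ldots,m$. We obtain $\Pi(m,2m/R,c)$ with $c=\Gamma^{mR}$. Since $\log\Gamma=O(R^2\log(2m))$, this value of $c$ satisfies the stated bound.

Apply this property to the set $O$ of all operations of the solution, and let $E'$ consist of the jobs that lose no operation. We have $w(O)\le\mu\sum_{J_j\in E}w_j$. Each job in $E\setminus E'$ contributes its full weight to the weight of the discarded operations, which is at most $(2m/R)w(O)\le\eps\sum_{J_j\in E}w_j$. The operations of $E'$ form a subset of a $c$-simple set.
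\end{proof}

\section{A PTAS for a Fixed Number of Machines}\label{sec:ptas}

The algorithm does not have to carry out the construction of Section~\ref{sec:structure}. It only searches for the reservations.

Let $c$ be given by Theorem~\ref{thm:structure}. Let $\mathcal U$ be the set of tuples $U=(U_1,\ldots,U_m)$ in which each $U_i$ is a union of at most $c$ intervals $(x,y]$ with $x,y\in\Lambda_c$. Since $|\Lambda_c|\le|\Lambda|^c$, we have $|\mathcal U|\le|\Lambda|^{2mc^2}$. We write $U\subseteq U'$ if $U_i\subseteq U_i'$ for all $i$.

For $U\subseteq U'$, we say that $J_j$ \emph{fits between $U$ and $U'$} if one of its routes can be completed by time $D_j$ while using each machine $M_i$ only during $U_i'\setminus U_i$. This can be tested in polynomial time. For each route, take the operations in order and start each at the earliest possible time.

It remains to control the intervals $(D_j,d_j]$. After deciding on $J_1,\ldots,J_j$, we remember the set
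\[
H_j=\{l\le j:\ J_l\text{ is accepted and }d_l>D_j\}.
\]
All intervals indexed by $H_j$ contain the point $D_j+1$. Conversely, if some accepted intervals have a common point and $j$ is their largest index, then all their indices belong to $H_j$. So condition (ii) of $\Sel(m,\mu)$ holds if and only if $|H_j|\le g$ for all $j$. This leads to Algorithm~\ref{alg:ptas}.

\begin{algorithm}[t]
\textbf{Initialization:}\\
Number the jobs so that $D_1\le\cdots\le D_n$, and construct $\mathcal U$.\\
\textbf{Step 1:}\\
Create a node $(j,U,H)$ for all $j\in\{0,\ldots,n\}$, $U\in\mathcal U$, and $H\subseteq\{1,\ldots,j\}$ with $|H|\le g$.\\
\textbf{Step 2:}\\
\ForEach{node $(j-1,U,H)$ with $j\le n$, and each $U'\in\mathcal U$ with $U\subseteq U'$}{
Set $H^-=\{l\in H:d_l>D_j\}$ and $H^+=\{l\in H\cup\{j\}:d_l>D_j\}$.\\
Add a \emph{rejecting} arc of value $0$ to $(j,U',H^-)$.\\
\If{$J_j$ fits between $U$ and $U'$, and $|H^+|\le g$}{
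Add an \emph{accepting} arc of value $w_j$ to $(j,U',H^+)$.
}
}
\textbf{Step 3:}\\
Find a path of maximum value from $(0,(\emptyset,\ldots,\emptyset),\emptyset)$ to a node with $j=n$.\\
\textbf{Output:}\\
Accept the jobs of the accepting arcs on this path, and schedule each of them as in the test that created its arc.
\caption{A PTAS for $\Sel(m,\mu)$.}\label{alg:ptas}
\end{algorithm}

\begin{theorem}\label{thm:ptas}
Algorithm~\ref{alg:ptas} deterministically computes a $(1-\eps)$-approximation for $\Sel(m,\mu)$ in $|I|^{O(mc^2)}$ time, where $c=2^{O(m^4\mu^3\eps^{-3}\log(2m))}$. It is thus a PTAS for all fixed $m$ and $\mu$.
\end{theorem}

\begin{proof}
Along any path the tuples form a chain $U^0\subseteq\cdots\subseteq U^n$. On each machine $M_i$ the differences $U_i^j\setminus U_i^{j-1}$ are pairwise disjoint, so accepted jobs do not collide. They meet their deadlines, and the third components of the nodes are the sets $H_j$. Hence the output is feasible.

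Apply Theorem~\ref{thm:structure} to an optimal solution. The set $E'$ is a subset of a feasible set, so its sets $H_j$ have size at most $g$. Together with the reservations of $E'$, they define a path that accepts exactly $E'$. The output therefore has at least $1-\eps$ times the optimal weight.

The graph is acyclic and has at most $(n+1)^{m+1}|\mathcal U|=|I|^{O(mc^2)}$ nodes. All steps take time polynomial in this number and in $|I|$.
\end{proof}

By the reduction in Section~\ref{sec:def}, we obtain our main result.

\begin{theorem}\label{thm:jit}
For every fixed $m\geq 2$, the $\FJIT$ problem has a PTAS.
\end{theorem}

\begin{corollary}\label{cor:shops}
Suppose that all jobs are available at time zero and that the total number of machines is fixed. Then there is a PTAS for maximizing
\begin{itemize}
\item[(i)] the weighted throughput of a flow shop, an open shop, or a job shop with a fixed bound on the number of operations per job, or of several such shops in parallel; and
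\item[(ii)] the weight of the JIT jobs in a flexible flow shop with at least two stages, provided that the machines of the last stage are identical.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), set $D_j=d_j$. List one route for each choice of a shop and, in an open shop, for each order of the operations. For (ii), let $g$ be the number of machines in the last stage, and let $D_j$ be $d_j$ minus the processing time in that stage. List one route for each choice of machines in the earlier stages. A family of intervals can be assigned to $g$ identical machines exactly when no point belongs to more than $g$ of them. In both cases the number and the length of the routes of a job are bounded by constants, and Theorem~\ref{thm:ptas} applies.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We now show that, under standard assumptions, Theorem~\ref{thm:jit} cannot be strengthened to an EPTAS, to an unbounded number of machines, or to JIT job shops.

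\subsection{No EPTAS for Three or More Machines}

In the $k$\textsc{SUM} problem we are given positive integers $x_1,\ldots,x_h$ and $A$, and ask whether $A$ is a sum of exactly $k$ of the $x_j$, with repetitions allowed. This problem is W[1]-hard with respect to $k$ (see~\cite{DF95,HST}). The reduction below is that of Hermelin et al.~\cite{HST} for three machines, with the weights removed. We include the argument for completeness. The passage from W[1]-hardness to approximation schemes is standard~\cite{CT97}.

\begin{theorem}\label{thm:eptas}
For every fixed $m\ge3$, the $\FJIT$ problem has no EPTAS unless \textup{FPT${}={}$W[1]}, even if all weights are equal.
\end{theorem}

\begin{proof}
Let $m=3$ and $T=A+k+\max_jx_j$. Create the following jobs of weight $1$:
\begin{itemize}
\item a job $J'$ with processing times $(1,A,1)$ and due date $A+2$;
\item for $i=1,\ldots,k$ and $j=1,\ldots,h$, a job $J_{ij}$ with processing times $(x_j,T-x_j,1)$ and due date $kT+1+i$;
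\item a job $J''$ with processing times $(kT-A,kT,1)$ and due date $2kT+2$.
\end{itemize}
At most one job is accepted for each due date. A solution with $k+2$ jobs thus contains $J'$, $J''$, and one \emph{selected} job $J_{ij}$ for each $i$. Let $X$ be the sum of the $x_j$ over the selected jobs. We claim that such a set is feasible if and only if $X=A$.

If $X=A$, use the sequence $J'$, selected jobs, $J''$ on both $M_1$ and $M_2$. The selected jobs leave $M_1$ by time $A+1$ and $M_2$ by time $kT+1$. Job $J''$ leaves $M_2$ at time $2kT+1$. All the jobs can then be completed at their due dates.

Conversely, in a feasible schedule $J'$ occupies $M_1$ during $(0,1]$ and $M_2$ during $(1,A+1]$, and $J''$ starts on $M_2$ by time $kT+1$. A selected job that follows $J''$ on $M_2$ leaves that machine after time $kT+k$, which is too late. So all selected jobs precede $J''$ on $M_2$. This gives $A+1+kT-X\le kT+1$, that is, $X\ge A$. A selected job that follows $J''$ on $M_1$ cannot leave $M_2$ before time $1+(kT-A)+T>kT+1$, and so cannot precede $J''$ there. Hence $1+X+kT-A\le kT+1$, that is, $X\le A$.

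An EPTAS with $\eps=1/(k+3)$ would decide whether the optimum is $k+2$, and would solve $k$\textsc{SUM} in fixed-parameter time. For $m>3$, append $m-3$ machines with unit processing times and increase all due dates by $m-3$. The same argument applies.
\end{proof}

\subsection{An Unbounded Number of Machines}

Zuckerman~\cite{Z07} proved that for every constant $\delta\in(0,1)$ it is NP-hard to find a $1/n^{1-\delta}$-approximation of a maximum independent set in a graph with $n$ vertices.

\begin{theorem}\label{thm:unbounded}
Let $\delta\in(0,1)$ be a constant. If $m$ is part of the input, then it is NP-hard to find a $1/n^{1-\delta}$-approximation for the JIT flow-shop problem, even with equal weights and only two different processing times.
\end{theorem}

\begin{proof}
Take a graph with vertices $1,\ldots,n$ and edges $e_1,\ldots,e_h$, and put $L=hn^2+n+1$. The shop has $h$ consecutive blocks of $n$ machines, followed by one last machine. For each vertex $v$ create a job $J_v$ with weight $1$ and due date $hL+hn^2+v$. The job has one \emph{long} operation of length $L$ in each block, and all its other operations have length $1$. In block $t$, the long operation of $J_v$ is on the $v$th machine, with one exception: if $e_t=\{u,v\}$ and $u<v$, then it is on the $u$th machine.

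Suppose that the jobs of both endpoints of $e_t$ are accepted. Their long operations in block $t$ share a machine, and neither starts before $(t-1)L$. One of them ends no earlier than $(t+1)L$. Its job then ends no earlier than $(h+1)L$, which is after its due date. So the accepted jobs form an independent set.

Conversely, the jobs of an independent set can pass through each block in at most $L+n^2$ time. First run, one at a time, the unit operations that precede the long ones. Then run the long operations in parallel, and finally the other unit operations, one at a time. All jobs are ready for the last machine by time $hL+hn^2$, and each can be completed at its due date. Thus the feasible sets are exactly the independent sets.
\end{proof}

\subsection{The APX-Hardness of the Two-Machine Job Shop}

In the JIT job-shop problem each job has its own route, which may revisit a machine, and the last operation of an accepted job must end exactly at its due date. Unlike in a flow shop, these fixed operations share machines with operations that can be moved. We use them to leave gaps of prescribed lengths.

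\begin{theorem}\label{thm:jobshop}
Maximizing the weight of the JIT jobs in a two-machine job shop is APX-hard, even if every job has at most five operations and weight $1$ or $5$.
\end{theorem}

\begin{proof}
We reduce from maximum independent set in cubic graphs, which is APX-hard~\cite{AK00}. Let the graph have $\nu$ vertices, edges $e_1,\ldots,e_h$ with $h=3\nu/2$, and independence number $\alpha\ge\nu/4$. For $t=1,\ldots,h$ put $a_t=h+t$ and $b_t=2h+1-t$. Both numbers are between $h+1$ and $2h$. Define the $t$th \emph{gap} to be
\[
(4ht-a_t,\,4ht]\ \text{ on }M_1,\qquad(4ht,\,4ht+b_t]\ \text{ on }M_2.
\]
On each machine, the rest of $(0,4h(h+1)]$ consists of $h+1$ intervals of length at most $4h$. For each of them, create a \emph{blocker} of weight $5$, with a single operation that fills the interval when it is completed just in time. For a vertex incident with $e_r,e_s,e_t$, where $r<s<t$, create a \emph{vertex job} of weight $1$, with due date $4ht$ and route
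\[
(M_1,a_r),\ (M_2,b_r),\ (M_1,a_s),\ (M_2,b_s),\ (M_1,a_t).
\]
All blockers can be accepted together with the jobs of any independent set, by placing each operation of a vertex job in the gap with the same index. So the optimum is at least $10(h+1)+\alpha$.

Now consider any feasible solution, and suppose that it rejects $z$ blockers. Call an accepted vertex job \emph{regular} if all its operations run inside gaps. Every other accepted vertex job has an operation that overlaps the interval of a rejected blocker on the same machine. Operations of vertex jobs are longer than $h$, so at most five of them overlap one such interval. Hence at most $5z$ accepted vertex jobs are irregular.

The first operation of a regular job runs in a gap $r'$ of $M_1$ with $r'\ge r$, since these gaps have increasing lengths. Its second operation runs in a gap $r''$ of $M_2$ with $r''\le r$, since those gaps have decreasing lengths. The order of the two operations forces $r'\le r''$, and so $r'=r$. In the same way, the third operation fills gap $s$ of $M_1$. The last operation fills gap $t$ of $M_1$ because of the due date. Adjacent vertices would need the same gap, so the regular jobs form an independent set $Y$.

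The value of the solution is at most $5(2h+2-z)+5z+|Y|=10(h+1)+|Y|$. Therefore the optimum equals $10(h+1)+\alpha\le71\alpha$, and a solution within an additive term $x$ of the optimum yields an independent set of size at least $\alpha-x$. This is an L-reduction.
\end{proof}

\section{Summary and Future Research}

We have given a PTAS for the JIT flow-shop problem on any fixed number of machines. Together with the FPTAS of Shabtay and Bensoussan~\cite{SB12} and the lower bounds of Section~\ref{sec:hard}, this determines, under standard complexity assumptions, which kind of approximation scheme exists for each number of machines. The structure theorem behind the PTAS does not depend on the routing of the jobs. It therefore also gives a PTAS for weighted throughput in flow, open and job shops without release dates, when the numbers of machines and of operations per job are fixed.

The scheme is not practical, since our bound on the degree of its running time is exponential in a polynomial of $m/\eps$. Theorem~\ref{thm:eptas} indicates that the degree must grow with $1/\eps$, and it is natural to ask whether polynomial growth is enough. Our schedules let jobs wait and overtake each other, so the permutation flow shop is not covered. Finally, neither the PTAS nor the reduction of Theorem~\ref{thm:jobshop} applies to the JIT open shop, whose approximability we leave open.

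\end{document}
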